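\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Ro}{{\mathcal R}}
\newcommand{\B}{{\mathcal B}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}
\title{A Dejean-type threshold for approximate duplication with transposition over large alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An approximate duplication with transposition turns a string $(abcd)$ into $(abc\hat bd)$, where $\hat b$ differs from $b$ in at most a $\beta$-fraction of positions. We require $|c|\le\lambda|b|$ and ask when there are only finitely many roots, that is, $q$-ary strings which no such operation produces. For $\beta=0$, the answer is given by the theorems of Thue and Dejean. We give the answer asymptotically as $q\to\infty$, uniformly in $0\le\beta<1$ and $\lambda\ge0$. The critical alphabet size is $Q=\kappa(\lambda)\lfloor1/(1-\beta)\rfloor$, where $\kappa$ is an explicit function with $\kappa(0)=2\sqrt{2e}-3$ and $\kappa(\lambda)=\lambda+2$ for $\lambda\ge1$. If $q<Q-3$, then the set of roots is finite. If $q\ge(1+\epsilon)Q$ and $q$ is large in terms of $\epsilon$, then there are at least $q^{(1-\epsilon)n}$ roots of every length $n$. In particular, the least similarity of adjacent blocks achievable in an infinite $q$-ary string, a quantity studied by Ochem, Rampersad and Shallit, is $(2\sqrt{2e}-3+o(1))/q$.
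\end{abstract}

\section{Introduction}
When a segment of a genome is duplicated, the copy may land at some distance from the original and may contain errors (e.g., $\underline{ACG}T\to\underline{ACG}T\underline{ATG}$). Undoing such events one at a time, we eventually reach a string in which nothing can be undone. This string is called a root. The first question about a duplication model is whether its set of roots is finite. If so, then all strings descend from a bounded collection of seeds, and one can ask how many steps this takes. If not, then arbitrarily long strings have no duplication history at all.

For exact copies, this question is the classical problem of avoiding repetitions in words. In this paper, we solve it asymptotically for inexact copies over large alphabets.

\subsection{Related Work}
Alon, Bruck, Farnoud and Jain~\cite{alon} studied the distance to the root for exact and approximate tandem duplications of binary strings. Polyanskii and Vorobyev~\cite{pv} did so for $q$-ary strings and duplications with an arbitrary transposition. Both models have finitely many roots, and in both the distance drops to order $\log n$ when the permitted fraction of errors exceeds $(q-1)/q$. Models with many roots are also useful, since roots serve as codewords in duplication-correcting codes~\cite{jain}.

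Thue~\cite{thue} showed that exact tandem duplication has infinitely many roots for $q\ge3$. As pointed out in~\cite{pv}, Dejean's conjecture~\cite{dejean} is a statement about exact duplications with a short transposition. Its proof was completed in~\cite{carpi,currie,rao}. For $q\ge5$, it says that some infinite $q$-ary string avoids all substrings $bcb$ with $b$ non-empty and $|c|\le\lambda|b|$ if and only if
\begin{equation}\label{eq:dejean}
q>\lambda+2.
\end{equation}

Much less is known for approximate repetitions. Beck~\cite{beck} proved that, in a suitable infinite binary string, all sufficiently long adjacent blocks of equal length differ in nearly half of their positions or more. Rumyantsev~\cite{rum} obtained strings that are far from fractional powers. The closest work to ours is by Ochem, Rampersad and Shallit~\cite{ors}, who considered adjacent blocks of all lengths. Let $\alpha_q$ be the infimum of those $\alpha$ for which there is an infinite $q$-ary string in which any two adjacent blocks of equal length agree in at most an $\alpha$-fraction of positions. They proved that $\alpha_3=3/4$ and $\alpha_4=1/2$, computed lower bounds for several other small alphabets, and showed by the local lemma that $\alpha_q\to0$. A variant for longest common subsequences was studied in~\cite{camungol}. To our knowledge, neither an asymptotic formula for $\alpha_q$ nor an analogue of~\eqref{eq:dejean} for inexact copies was known.

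\subsection{Notation}
Let $0\le\beta<1$ and $\lambda\ge0$. A $(\beta,\lambda)$-duplication replaces a string $(abcd)$ by $(abc\hat bd)$, where
$$
|\hat b|=|b|\ge1,\quad d_H(b,\hat b)\le\beta|b|,\quad |c|\le\lambda|b|,
$$
and $d_H$ is the Hamming distance. The case $\lambda=0$ is tandem duplication. A $q$-ary string is a \emph{root} if it is not the result of a $(\beta,\lambda)$-duplication. We write $\Ro_q(\beta,\lambda)$ for the set of roots. This set is closed under taking substrings, and it shrinks as $\beta$ or $\lambda$ grows.

It is convenient to use the parameters
$$
s:=\frac1{1-\beta},\qquad \mu:=1+\lambda.
$$
A \emph{partial string} $x$ assigns symbols to some set of integers, called its support. A position $i$ is a \emph{match of lag} $p\ge1$ if $x_i$ and $x_{i+p}$ are defined and equal. An interval $W$ of integers is a \emph{window for} $p$ if $p/\mu\le|W|\le p$. Let $W$ be the set of positions of $b$ and let $p=|b|+|c|$. We see that a string is a root if and only if
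\begin{equation}\label{eq:root}
W\text{ contains fewer than }|W|/s\text{ matches of lag }p
\end{equation}
whenever $W$ is a window for $p$ and both $W$ and $W+p$ lie inside the string.

For real $t>0$, define
$$
g(t):=\frac{j-1}{\min(j,t)},\quad\text{where }j=\lceil t/\mu\rceil,
$$
and $\psi(t):=tg(t)$. Then $g=0$ on $(0,\mu]$ and $1/2\le g\le1$ on $(\mu,\infty)$. The function $\psi(t)=\max(j-1,\,t(j-1)/j)$ is non-decreasing. Define $\tau$ and $\kappa=\kappa(\lambda)$ by
\begin{equation}\label{eq:kappa}
\int_0^\tau g(t)\,dt=1,\qquad \kappa:=\int_0^\tau tg(t)\,dt.
\end{equation}
The bounds on $g$ give $\tau\le\mu+2$ and $\mu+1/2\le\kappa\le\mu+1$. By dominated convergence, $\tau$ and $\kappa$ are continuous in $\lambda$.

If $\lambda\ge1$, then $g=1/2$ on $(\mu,\mu+2]$, and so $\kappa=\lambda+2$. If $\lambda=0$, then $g(t)=1/t$ on $(1,2]$ and $g(t)=2/t$ on $(2,3]$, and so $\tau=\sqrt{2e}$ and $\kappa=2\sqrt{2e}-3$. Some intermediate values are listed in Table~\ref{tab:kappa}.

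\begin{table}[t]
\centering
\caption{The function $\kappa(\lambda)$ for $0\le\lambda\le1$, rounded.}
\label{tab:kappa}
\begin{tabular}{||c||c|c|c|c|c|}
\hline
$\lambda$&0&0.25&0.5&0.75&1\\
\hline
$\kappa(\lambda)$&1.663&2.064&2.421&2.730&3\\
\hline
\end{tabular}
\end{table}

\subsection{Main Results}
The following two theorems show that the critical alphabet size is asymptotically
$$
Q(\beta,\lambda):=\kappa(\lambda)\left\lfloor\frac1{1-\beta}\right\rfloor.
$$

\begin{theorem}\label{thm:finite}
If $q<Q(\beta,\lambda)-3$, then $\Ro_q(\beta,\lambda)$ is finite.
\end{theorem}

\begin{theorem}\label{thm:many}
For every $\epsilon\in(0,1)$, there is $q_0$ such that the following holds for all $q\ge q_0$, $0\le\beta<1$ and $\lambda\ge0$. If $q\ge(1+\epsilon)Q(\beta,\lambda)$, then $\Ro_q(\beta,\lambda)$ contains at least $q^{(1-\epsilon)n}$ strings of every length $n$.
\end{theorem}

Thus, over a large alphabet, the set of roots passes from being finite to having rate close to $1$. For $\beta=0$ and $\lambda\ge1$, we have $Q=\lambda+2$, in agreement with~\eqref{eq:dejean}. At the other extreme $\lambda=0$, the set $\Ro_q(1-\alpha,0)$ is finite for $\alpha<\alpha_q$ and infinite for $\alpha>\alpha_q$. This yields
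\begin{corollary}
For $q\to\infty$, we have
$$
\alpha_q=\frac{2\sqrt{2e}-3+o(1)}{q}.
$$
\end{corollary}
When $\beta$ is fixed, the two theorems give a threshold for the transposition which is a step function of $\beta$.
\begin{corollary}
For fixed $\beta\in[0,1)$ and $q\to\infty$, we have
$$
\sup\{\lambda:\ \Ro_q(\beta,\lambda)\text{ is infinite}\}=\frac{q(1+o(1))}{\lfloor1/(1-\beta)\rfloor}.
$$
\end{corollary}
In particular, a fixed fraction of errors below $1/2$ does not move Dejean's threshold to first order.

\subsection{Outline}
Theorem~\ref{thm:finite} is proved in Section~\ref{sec:finite} by estimating how quickly symbols can recur. To attain that estimate, a string must have almost the largest permitted number of matches at nearly every short lag, and these matches must be almost evenly spaced. We build such strings in Section~\ref{sec:many}. A greedy argument settles the case of large $\lambda$ in Section~\ref{sec:greedy}. For bounded $\lambda$, we describe the positions of a single symbol in Section~\ref{sec:single}, pack many symbols into a block in Section~\ref{sec:block}, and join the blocks in Section~\ref{sec:join}. Section~\ref{sec:conclusion} lists open questions.

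\section{Proof of Theorem~\ref{thm:finite}}\label{sec:finite}
The mean return time of a symbol is at most $q$, as in Kac's lemma~\cite{kac}. We show that in a long root it cannot be much smaller than $\kappa\lfloor s\rfloor$.

Suppose that $\Ro_q(\beta,\lambda)$ is infinite. Replacing $s$ by $\lfloor s\rfloor$ can only enlarge this set, so we assume that $s$ is an integer. By K\"onig's lemma, there is an infinite string $x$ satisfying~\eqref{eq:root}.

Fix $p$ and put $j=\lceil p/(\mu s)\rceil$. Every interval of length $\min(js,p)$ is a window for $p$, and hence contains at most $j-1$ matches of lag $p$. Therefore, the upper density of these matches is at most $g(p/s)/s$.

Let $n_p$ be the number of pairs of consecutive occurrences of a symbol at distance $p$ among the first $n$ positions. Then $\sum_pn_p\ge n-q$ and $\sum_ppn_p\le qn$. Consequently,
$$
qn\ge\tau s(n-q)-\sum_{p\le\tau s}(\tau s-p)n_p.
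$$
Put $\phi(t):=\max(0,\tau-t)g(t)$. Dividing by $n$ and letting $n\to\infty$, we obtain
$$
q\ge\tau s-\sum_{p\ge1}\phi(p/s).
$$
Since $\tau\le\mu+2\le3\mu$, the function $\phi$ is non-increasing apart from a jump of at most $2$ at $\mu$ and a jump of at most $1$ at $2\mu$. So the last sum is at most $s\int_0^\infty\phi(t)\,dt+3=s(\tau-\kappa)+3$. It follows that $q\ge\kappa s-3$, as required.

\section{Proof of Theorem~\ref{thm:many}}\label{sec:many}
We use two known results. The first is the theorem of Pippenger and Spencer~\cite{ps}, in the form given by Kahn~\cite{kahn} (see also~\cite[Theorem 2.4]{survey}). For every $k$ and $\epsilon'>0$, there is $\delta'>0$ with the following property. If a hypergraph has edges of size at most $k$, every vertex lies in at most $\Delta$ edges, and every two vertices lie together in at most $\delta'\Delta$ edges, then its edges can be partitioned into at most $(1+\epsilon')\Delta$ matchings.

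The second is the local lemma~\cite[Lemma 5.1.1]{as}. Consider finitely many events $\B_i$, each independent of the family of all its non-neighbours in some graph. If numbers $y_i\in[0,1)$ satisfy $\Pr[\B_i]\le y_i\prod_{j\sim i}(1-y_j)$ for all $i$, then with probability at least $\prod_i(1-y_i)$ none of the events occurs.

\subsection{Greedy Filling and Long Transpositions}\label{sec:greedy}
The next lemma handles large $\lambda$, and it will later fill the positions left empty by the main construction. Its proof uses an exponential potential in the spirit of~\cite{es}.

\begin{lemma}\label{lem:greedy}
Let $0<\zeta\le1$ and $L:=(400/\zeta)^3$. Let $N\ge L$, $r\ge\zeta N$ and $h$ be positive integers. Suppose that a finite set $U\subset\Z$ has at most $h$ elements in every interval of length $N$. Then there are at least $(r/2)^{|U|}$ partial strings with support $U$ over $h+r$ symbols with the following properties. There are no matches of lag at most $N$, and for $p>N$, every interval $W$ contains at most
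$$
\frac32+\frac{p}{100N}+\frac LN\,|U\cap(W+p)|
$$
matches of lag $p$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
Put $\Lambda:=(400/\zeta)^2$ and $\eta:=L/(100N)$. We fill $U$ from left to right and keep a number $Y_p$ for every $p>N$. Initially $Y_p=1$. After writing $x_i$, we replace $Y_p$ by $(1-\eta)\Lambda Y_p+\eta$ if $i-p$ has become a match of lag $p$, and by $(1-\eta)Y_p+\eta$ otherwise. We maintain the inequalities
\begin{gather}
\Phi:=\sum_{p>N}\Lambda^{-p/(100N)}Y_p\le200N,\label{eq:pot}\\
1\le Y_p\le\Lambda^{3/2+p/(100N)}.\label{eq:Y}
\end{gather}
They hold at the start, since $\sum_{p>N}\Lambda^{-p/(100N)}\le100N$.

Let $i$ be the next position. For a symbol $z$, let $\Phi(z)$ be the part of the sum~\eqref{eq:pot} over those $p$ for which $x_{i-p}=z$. Then $\sum_z\Phi(z)\le200N$. At least $r$ symbols do not occur in $[i-N,i-1]$, and at least $r/2$ of them satisfy $\Phi(z)\le400N/r\le\Lambda^{1/2}$. Let $x_i$ be any such symbol $z$.

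Each new $Y_p$ is a convex combination of two numbers in the range~\eqref{eq:Y}, so~\eqref{eq:Y} is preserved. The new value of $\Phi$ is at most
$$
(1-\eta)200N+\Lambda\Phi(z)+100N\eta\le200N,
$$
because $\Lambda^{3/2}=L=100N\eta$.

Finally, suppose that $m$ consecutive steps create $j$ matches of lag $p$. After these steps, $Y_p\ge(1-\eta)^m\Lambda^j$. Now~\eqref{eq:Y} gives $j\le3/2+p/(100N)+2\eta m$, which proves the lemma.
\end{proof}

Suppose that $q\ge(1+\epsilon)\kappa\lfloor s\rfloor$ and $\mu\ge\mu_0:=20(400/\epsilon)^3$. We apply Lemma~\ref{lem:greedy} to $U=\{1,\dots,n\}$ with
$$
\zeta=\epsilon,\quad h=N=\lfloor q/(1+\epsilon)\rfloor,\quad r=q-N.
$$
Here $N\ge\lfloor\mu\lfloor s\rfloor\rfloor\ge\mu s/4\ge L$. Assume that, in one of the resulting strings, a window $W$ for $p$ contains $j\ge|W|/s$ matches of lag $p$. Then $p>N$. If $j=1$, then $|W|\le\lfloor s\rfloor$ and $p\le\mu\lfloor s\rfloor$, which contradicts $p>N$. So $j\ge2$. We have $|W|\le4jN/\mu$ and $p\le4jN$, and hence
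$$
j\le\frac32+\frac{4j}{100}+\frac{4Lj}{\mu}\le\frac32+0.24j,
$$
which is false for $j\ge2$. Thus, all these strings are roots. There are at least $(\epsilon q/4)^n$ of them, and we obtain
\begin{corollary}\label{cor:long}
Theorem~\ref{thm:many} holds under the additional assumption $\mu\ge\mu_0$.
\end{corollary}

\subsection{Positions of a Single Symbol}\label{sec:single}
From now on, $\mu\ge1$ and $\epsilon\in(0,1)$ are fixed. Section~\ref{sec:finite} suggests that the gaps between consecutive occurrences of a symbol, divided by $s$, should have density $g$ on $(0,\tau]$. However, non-consecutive occurrences also form matches. We first show that the gaps can be ordered so that these matches fit as well.

\begin{lemma}\label{lem:real}
There is a translation-invariant random set $X\subset\mathbb R$ whose points are at least $1$ apart, which has on average $1/\kappa$ points per unit length, and which satisfies
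\begin{equation}\label{eq:pair}
\E\sum_{\substack{v,v'\in X\\v<v'}}f(v,v'-v)=\frac1\kappa\int_0^\infty\!\!\int_{\mathbb R}f(v,t)u(t)\,dv\,dt
\end{equation}
for all measurable $f\ge0$. Here $u$ is a function such that $u\le g$, and $u(t)\le2/3$ for all sufficiently large $t$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:real}]
We define a measure of total mass $\kappa$ on periodic sets. To obtain $X$, we draw a set from the normalized measure and translate it uniformly over its period.

First, let $\mu\ge2$. Take the sets $y\Z$, $\mu<y\le\tau$, with the measure $\psi(y)\,dy=(y/2)\,dy$. The mass is $\kappa$ and the mean density is $1/\kappa$ by~\eqref{eq:kappa}. In $y\Z$, the pairs at distance $iy$ have density $1/y$. Substituting $t=iy$, we get~\eqref{eq:pair} with
$$
u(t)=\frac1t\sum_{t/\tau\le i<t/\mu}\psi(t/i)=\sum_{t/\tau\le i<t/\mu}\frac1{2i}.
$$
This sum is empty for $t\le\mu$. If its least index is $i_0$, then all its indices are below $2i_0$, because $\tau\le2\mu$. So $u\le1/2$, which suffices.

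Now let $1\le\mu<2$. Then
$$
\int_0^{2\mu}g(t)\,dt=\ln(2/\mu)+\mu-1\in[\ln2,1).
$$
Since $g(t)\ge2/t$ on $(2\mu,3\mu]$, it follows that
$$
2\mu<\tau\le\sqrt{2e}\,\mu<7\mu/3.
$$
Also, $\tau<4$, and so $\psi=1$ on $(\mu,\tau/2]$. We take
\begin{itemize}
\item the sets $y(\{0,1\}+3\Z)$, $\mu<y\le\tau/2$, with the measure $3\,dy$;
\item the sets $y\Z$, $\tau/2<y\le\tau$, with the measure $\chi(y)\,dy$, where $\chi(y):=\psi(y)-\one[y>2\mu]$.
\end{itemize}
Explicitly, $\chi(y)=\max(1,y/2)$ for $y\le2\mu$, and $\chi(y)=\max(1,2y/3-1)$ for $y>2\mu$. As $y\le\mu+2$, we have both $\chi(y)\le\mu$ and $\chi(y)\le\max(1,y/2)$. The total mass is
$$
3\left(\frac\tau2-\mu\right)+\int_{\tau/2}^\tau\psi(y)\,dy-(\tau-2\mu)=\kappa,
$$
and $\kappa$ times the mean density is
$$
2\ln\frac\tau{2\mu}+\int_{\tau/2}^\tau g(y)\,dy-\ln\frac\tau{2\mu}=1.
$$
In $y(\{0,1\}+3\Z)$, the pairs at distance $iy$ have density $(1+\one[3\mid i])/(3y)$. Writing $z=t/\tau$, we get~\eqref{eq:pair} with
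\begin{equation}\label{eq:u}
tu(t)=\sum_{z\le i<2z}\chi(t/i)+\sum_{2z\le i<t/\mu}(1+\one[3\mid i]).
\end{equation}

For $t\le\mu$, both sums are empty. For $\mu<t\le2\mu$, only $i=1$ occurs, and it contributes $\psi(t)$. For $2\mu<t\le\tau$, the indices $1$ and $2$ contribute $\psi(t)-1$ and $1$. So $u=g$ on $(0,\tau]$.

Let $t>\tau$ and $j=\lceil t/\mu\rceil$. The indices in~\eqref{eq:u} are $1,\dots,j-1$, except for the first $a:=\lceil z\rceil-1\ge1$ of them. Let $b$ be the number of multiples of $3$ in $[2z,t/\mu)$. Since $t/\mu<7z/3$, we have $b\le\lceil z/9\rceil$. Moreover,
\begin{equation}\label{eq:ub}
u(t)\le\frac\mu t(j-1-a+b).
\end{equation}
If $a>b$, then
$$
u(t)\le\frac{j-2}{j-1}\le\frac{j-1}j\le g(t).
$$
If $a\le b$, then $z\le2$ and $2z\le3<t/\mu<7/2$. In this case $j=4$, and~\eqref{eq:u} reads
$$
tu(t)=\chi(t/2)+2\le3\max(1,t/4)=\psi(t).
$$
Hence, $u\le g$ everywhere. Finally, \eqref{eq:ub} gives
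$$
\limsup_{t\to\infty}u(t)\le1-\frac89\cdot\frac37=\frac{13}{21}<\frac23.\qedhere
$$
\end{proof}

We now pass to the integers. For a constant $t_0\ge2\mu$, put $\bar g(t):=g(t)$ if $t\le t_0$, and $\bar g(t):=2/3$ otherwise. Then $\bar g\le g$, and $1/2\le\bar g\le1$ on $(\mu,\infty)$.

\begin{lemma}\label{lem:integer}
There are constants $t_0$ and $C$ such that for every sufficiently large integer $s$, there is a translation-invariant random set $\Xi\subset\Z$ with the following properties. Put $\rho:=\Pr[0\in\Xi]$ and $u_p:=\Pr[p\in\Xi\mid0\in\Xi]$. Then
\begin{gather}
\kappa s\le1/\rho\le(1+\epsilon/2)\kappa s,\label{eq:rho}\\
su_p\le(1-\epsilon/10)\bar g(p/s)\quad\text{for all }p\ge1,\label{eq:up}\\
\Pr[F\subseteq\Xi]\le(C/s)^{|F|}\quad\text{for all finite }F\subset\Z.\label{eq:spread}
\end{gather}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:integer}]
Put $\delta:=\epsilon/5$, $s':=(1+\delta)s$ and $R:=\lfloor\delta s/2\rfloor$. Move every point $v\in X$ to an independent uniformly random element of $\lfloor s'v\rfloor+\{0,\dots,R-1\}$, and then delete it independently with probability $\delta$. Let $\Xi$ be the resulting set.

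The ranges of distinct points are disjoint. Thus, $\Pr[F\subseteq\Xi\mid X]\le R^{-|F|}$, which gives~\eqref{eq:spread}. Also, $\rho=(1-\delta)/(\kappa s')$, which gives~\eqref{eq:rho}.

Fix the random displacements of two points $v$ and $v+t$. The set of pairs $(v,t)$ for which these points land at $0$ and $p$ has area at most $1/s'^2$, and $|s't-p|\le R$ on this set. By~\eqref{eq:pair},
$$
u_p\le\frac{1-\delta}{s'}\sup\{u(t):\ |s't-p|\le R\}.
$$
If $t_0$ is large, then this proves~\eqref{eq:up} for $p>t_0s$. For any $p$, only values $t\ge1$ contribute to the supremum, and they satisfy $st\le p\le(1+\delta/2)s't$. Since $\psi$ is non-decreasing,
$$
\frac{u(t)}{s'}\le\frac{\psi(t)}{s't}\le\left(1+\frac\delta2\right)\frac{\psi(p/s)}p=\left(1+\frac\delta2\right)\frac{g(p/s)}s.
$$
This proves~\eqref{eq:up} for the remaining $p$.
\end{proof}

\subsection{Filling One Block}\label{sec:block}
Fix an integer $G$ that is sufficiently large in terms of $\mu$, $\epsilon$ and $t_0$. Let $s$ be a sufficiently large multiple of $G^{15}(G^2)!$. Asymptotic notation refers to $s\to\infty$, and its constants may depend on $\mu$, $\epsilon$ and $G$.

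Put $N:=G^2s$. For $k\in\Z$, define the intervals
$$
J_k:=[kN,(k+1)N),\qquad I_k:=[kN,(k+G)N).
$$
We call $I_k$ a \emph{block}, and the residue of $k$ modulo $G+1$ its \emph{group}. Distinct blocks of one group are more than $N$ apart. The $G+1$ groups receive pairwise disjoint alphabets, each of size
$$
q_1:=\lceil1/(G\rho)\rceil.
$$
Every position $i$ lies in $G$ blocks. Let $\gamma(i)$ be the index of one of them, chosen uniformly and independently for all $i$, and put $V_k:=\{i:\gamma(i)=k\}$.

To space the matches evenly, we reserve places for them in advance. For $\mu s<p<GN$, let $K_p$ be the largest integer such that
$$
K_p\equiv1\ (\mathrm{mod}\ G+1),\qquad K_p\le(1-\epsilon/20)G^2\bar g(p/s).
$$
Then $D_p:=N/K_p$ is an integer of order $s$. Since $G$ is large, this definition and~\eqref{eq:up} give
\begin{equation}\label{eq:D}
D_p-\frac sG\ge\frac s{\bar g(p/s)},\qquad\frac{G+1}G\,D_pu_p\le1.
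\end{equation}
Given an integer offset $a_p$, the \emph{slots of lag $p$} are the intervals
$$
S_{p,j}:=a_p+jD_p+[0,s/G),\qquad j\in\Z.
$$
The slot $S_{p,j}$ belongs to the group $j\bmod(G+1)$.

A \emph{filling} of $V_k$ is a partial string over the alphabet of the group of $I_k$ such that
\begin{itemize}
\item its support is a subset of $V_k$ that omits at most $s/G^{17}$ elements of $V_k$;
\item every match of a lag $p$ has $p>\mu s$ and lies in a slot of lag $p$ belonging to the group of $I_k$;
\item every slot of lag $p$ contains at most one match of lag $p$.
\end{itemize}
We say that $V_k$ is \emph{rich} if it has at least $s^{|V_k|-s}$ fillings.

\begin{lemma}\label{lem:block}
The offsets $a_p$ can be chosen so that $V_k$ is rich with probability $1-o(1)$, uniformly in $k$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:block}]
Translation by $N$ maps $I_k$ to $I_{k+1}$ and $S_{p,j}$ to $S_{p,j+K_p}$, so it increases all groups by one. Hence, it suffices to consider $V:=V_0$. We choose each $a_p$ independently and uniformly in $[0,(G+1)D_p)$ and show that $V$ is rich with probability $1-o(1)$. The lemma then follows by averaging. Note that a given position lies in a slot of lag $p$ and group $0$ with probability
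$$
\pi_p:=\frac{s}{G(G+1)D_p}=\Omega(1).
$$

\emph{A weighted hypergraph.} A \emph{cluster} is a non-empty set $F\subseteq I_0$ whose positive differences are pairwise distinct and exceed $\mu s$. Thus, $|F|\le G^3$. The \emph{features} of $F$ are its elements and its positive differences, regarded as objects of two different kinds. Two distinct features impose independent linear conditions on the elements. So, for $l\in\{0,1,2\}$, the number of clusters of size $f$ with $l$ prescribed distinct features is
\begin{equation}\label{eq:features}
O(s^{f-l}).
\end{equation}

Let $E_F$ be the event that $F\subseteq V$ and that, for every pair $\{i,i+p\}\subseteq F$, the position $i$ lies in a slot of lag $p$ and group $0$. Its probability is $G^{-|F|}\prod\pi_p=\Omega(1)$, where the product is over the differences of $F$. Put
$$
w(F):=\frac{\Pr[\Xi\cap I_0=F]}{G\rho}\cdot\frac{\one[E_F]}{\Pr[E_F]}.
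$$
By~\eqref{eq:rho} and~\eqref{eq:spread}, we always have $w(F)=O(s^{1-|F|})$.

The vertices of our hypergraph are the positions in $V$, the $q_1$ symbols of group $0$, and the slots of group $0$ that meet $I_0$. Slots of different lags are different vertices. There are $O(s)$ vertices in total. For every cluster $F$ for which $E_F$ holds and every symbol $z$, we form an edge of weight $w(F)/q_1$. It consists of $z$, the elements of $F$, and the slots used by the pairs in $F$. A matching defines a partial string, obtained by writing $z$ on $F$ for each of its edges. If the matching covers all but at most $s/G^{17}$ positions of $V$, then this string is a filling. Distinct matchings give distinct strings.

\emph{Loads.} The \emph{load} of a vertex, or of a pair of vertices, is the total weight of the edges containing it. By~\eqref{eq:features}, every vertex has load $O(1)$ and every pair has load $O(1/s)$. We need finer estimates for the three kinds of vertices.

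For a position $i$, the mean load conditioned on $i\in V$ is
$$
\frac1\rho\sum_{F\ni i}\Pr[\Xi\cap I_0=F]=1-O(1/s),
$$
where the sum is over clusters. Indeed, the sum over all sets $F\ni i$ equals $\rho$. By~\eqref{eq:up}, a set of positive probability can fail to be a cluster only by repeating a difference. There are $O(s^{f-2})$ such sets of size $f$ containing $i$, and~\eqref{eq:spread} applies to them.

For a slot $S_{p,j}$, the mean load conditioned on $a_p$ is at most
$$
\frac sG\cdot\frac{\rho u_p}{G\rho\,\pi_p}=\frac{G+1}G\,D_pu_p\le1
$$
by~\eqref{eq:D}. For a symbol, the mean load is at most $1/(G\rho q_1)\le1$.

In the first two cases, all clusters involved have one prescribed feature. The events $E_F$ and $E_{F'}$ are conditionally independent unless $F$ and $F'$ share a second feature. By~\eqref{eq:features}, there are $O(s^{f+f'-3})$ such pairs of sizes $f$ and $f'$, apart from the single pair $F=F'=\{i\}$, whose weight is conditionally constant. Each pair contributes $O(s^{2-f-f'})$ to the conditional variance, which is therefore $O(1/s)$. For a symbol, there are $O(s^{f+f'-1})$ dependent pairs, each contributing $O(s^{-f-f'})$. So the variance is again $O(1/s)$.

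Call a vertex irregular if its load differs from the corresponding mean by more than $s^{-1/4}$. By Chebyshev's inequality, the expected number of irregular vertices is $O(s^{1/2})$. So, with probability $1-o(1)$, there are at most $s^{3/4}$ of them. Fix such an outcome and remove all edges containing an irregular vertex. Now all loads are at most $1+o(1)$, and the loads of the positions sum to at least $|V|-O(s^{3/4})$.

\emph{Counting matchings.} Put $\Delta:=(\ln s)^3$. Retain each edge independently with probability $\Delta$ times its weight, which is $O(\Delta s^{-|F|})$. By the Chernoff and Chebyshev inequalities, the following statements hold together with probability at least $1/2$. Every vertex lies in at most $(1+o(1))\Delta$ retained edges, every pair lies in at most $\ln s$ of them, and the sum of $|F|$ over the retained edges is at least $\Delta(|V|-o(s))$. In this case, the Pippenger--Spencer theorem partitions the retained edges into at most $(1+o(1))\Delta$ matchings. One of these covers $|V|-o(s)$ positions and so gives a filling.

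On the other hand, a fixed matching that gives a filling is retained with probability at most
$$
(O(\Delta))^{|V|}s^{-|V|+s/G^{17}}\le\frac12\,s^{-|V|+s},
$$
since $|V|=O(s)$ and $\Delta=s^{o(1)}$. Therefore, there are at least $s^{|V|-s}$ such matchings.
\end{proof}

\subsection{Joining the Blocks}\label{sec:join}
Fix the offsets given by Lemma~\ref{lem:block}. For every rich $V_k$, choose a uniformly random filling and apply to it a uniformly random permutation $\sigma_k$ of its alphabet. Given $\gamma$, all these choices are independent. The permuted filling is still uniformly distributed. If $V_k$ is not rich, we leave it empty. Together, these fillings form a partial string $y$ on $\Z$.

A match $i$ of lag $p$ in $y$ is \emph{internal} if $\gamma(i)=\gamma(i+p)$, and \emph{external} otherwise. An external match joins two blocks of one group, so its lag exceeds $N$. A slot meets at most one block of its group, and hence contains at most one internal match of its lag. By~\eqref{eq:D}, internal matches of lag $p$ are more than $s/g(p/s)$ apart.

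\begin{lemma}\label{lem:internal}
Let $W$ be a window for $p$. If $p\le N$, then $y$ satisfies~\eqref{eq:root} for $W$. If $p>N$, then $W$ contains at most
$$
\left(\frac23(1-\varphi_p)+0.01\right)\frac{|W|}s,\quad\text{where }\varphi_p:=\min\left(1,\frac p{GN}\right),
$$
internal matches of lag $p$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:internal}]
Let $p\le N$ and $t=p/s$. Suppose that $W$ contains $j\ge|W|/s$ matches of lag $p$. They are all internal, so $t>\mu$ and
$$
(j-1)\frac s{g(t)}<|W|\le s\min(j,t).
$$
Thus, $(j-1)/\min(j,t)<g(t)$. This is impossible, since $j\ge\lceil t/\mu\rceil$ and the left-hand side increases with $j$.

For $p\ge GN$, there are no internal matches. Let $N<p<GN$. The matches internal to $I_k$ lie in slots of a single group, so $W$ contains at most
$$
\frac{|W\cap I_k\cap(I_k-p)|}{(G+1)D_p}+2
$$
of them. The number of blocks containing both $i$ and $i+p$ differs from $(1-\varphi_p)G$ by at most $1$. At most $|W|/N+G+1$ blocks meet $W$. Hence, the total is at most
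$$
\left(1-\varphi_p+\frac1G\right)\frac{|W|}{D_p}+2\left(\frac{|W|}N+G+1\right).
$$
Here $D_p\ge3s/2$ by~\eqref{eq:D}, because $G^2\ge t_0$. Also, $|W|/s\ge G^2/\mu$. The claim follows for large $G$.
\end{proof}

We control the external matches by marking a few positions, which will later be erased. For $p>N$, partition $\Z$ into intervals of length $\ell_p:=\lfloor p/(100\mu)\rfloor$, called \emph{cells}, and put
$$
\nu_p:=\frac23\left(\varphi_p+\frac1G\right)\le1,\qquad A_p:=(\nu_p+0.2)\frac{\ell_p}s.
$$
A \emph{class} is the set of positions of one symbol in one filling. An external match $i$ of lag $p$ is a \emph{twin} if $p\le G^3N$ and the classes of $i$ and $i+p$ have a positive difference in common. All other external matches are \emph{ordinary}. We mark every twin. If a cell contains $H>A_p$ ordinary matches of lag $p$, then we also mark the first $\lceil H-A_p\rceil$ of them.

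For $m\ge2$, let $Z_{k,m}$ be the number of positions of $J_k$ that are marked because of lags $p$ with $\lceil p/N\rceil=m$. For $m\ge1$, put
$$
\omega_m:=G^{-20}e^{-m/G^2}.
$$

\begin{lemma}\label{lem:marks}
For all $k\in\Z$ and $m\ge2$, we have $\E Z_{k,m}\le\omega_m^2N$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:marks}]
Twins occur only for $m\le G^3$, and those in $J_k$ involve $O(1)$ pairs of blocks. Because of the slots, each difference occurs $O(1)$ times within the classes of a filling. So two given fillings have $O(s)$ pairs of classes with a common difference. After the permutations are applied, such a pair has the same symbol with probability at most $1/q_1$, and it then creates $O(1)$ matches. Thus, twins contribute $O(1)\le\omega_m^2N/2$ to the expectation.

For ordinary matches, we need a standard inequality. Let $(c_{zz'})$ be a non-negative $q_1\times q_1$ matrix with mean row sum $\bar c$, and let $\sigma$ be a uniformly random permutation. Then
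\begin{equation}\label{eq:perm}
\E\prod_z(1+c_{z\sigma(z)})\le e^{\bar c}.
\end{equation}
Indeed, the terms of degree $j$ contribute at most $(q_1-j)!/q_1!$ times the $j$th elementary symmetric function of the row sums. By Maclaurin's inequality, this is at most $\bar c^{\,j}/j!$.

Fix a lag $p$ with $\lceil p/N\rceil=m$ and a cell, and let $H$ be the number of ordinary matches in it. Let $T$ be the number of positions $i$ in the cell for which $\gamma(i)$ and $\gamma(i+p)$ are distinct but have the same group. For such $i$, the block $I_{\gamma(i)}$ does not contain $i+p$. This leaves at most $\varphi_pG+1$ values of $\gamma(i)$, each of which determines $\gamma(i+p)$. The pairs $\{i,i+p\}$ are disjoint, so $T$ is a sum of independent indicators. Since $\rho s\le1/\kappa\le2/3$, we have
\begin{equation}\label{eq:T}
\frac{\E T}{q_1}\le\frac{(\varphi_pG+1)\ell_p}{G^2q_1}\le\frac{\nu_p\ell_p}s.
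\end{equation}

Condition on $\gamma$ and on the unpermuted fillings, and reveal the finitely many relevant permutations in increasing order of their indices. Consider the moment when $\sigma_{k'}$ is revealed. Let $h_{zz'}$ be the number of ordinary matches in the cell that are created if the class $F'$ of $z$ in $V_{k'}$ receives the symbol $z'$. The sum of all $h_{zz'}$ is at most the part of $T$ coming from positions with $\gamma(i+p)=k'$.

We claim that $h_{zz'}\le b$, where $b:=2$ if $m\le G^3$, and $b:=G^3$ otherwise. The second case follows from $|F'|\le G^3$. In the first case, $F'-p$ meets at most two blocks of the group, and hence at most two classes $F$ with the symbol $z'$. If $|F\cap(F'-p)|\ge2$, then $F$ and $F'$ have a common difference and their matches are twins. This proves the claim.

Put $\theta:=1/(20b)$, so that $e^{\theta h_{zz'}}-1\le1.03\,\theta h_{zz'}$. We apply~\eqref{eq:perm} to each permutation with $c_{zz'}=e^{\theta h_{zz'}}-1$, and then average over $\gamma$ using~\eqref{eq:T}. This gives
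\begin{align*}
\E e^{\theta H}&\le\E e^{1.03\,\theta T/q_1}\le\exp\left((e^{1.03\,\theta/q_1}-1)\E T\right)\\
&\le\exp\left(\theta(\nu_p+0.1)\ell_p/s\right).
\end{align*}
The number of ordinary matches marked in the cell is at most $\theta^{-1}e^{\theta(H-A_p)}$. Therefore, its expectation is at most
$$
20b\exp\left(-\frac{\ell_p}{200bs}\right)\le20G^3\exp\left(-\frac{G^2+m/G}{160000\mu}\right).
$$
Here we used $\ell_p\ge mN/(400\mu)$ and $mG^2/b\ge(G^2+m/G)/2$. There are $N$ lags with the given $m$, and for each of them at most $202\mu$ cells meet $J_k$. If $G$ is large, then the total is at most $\omega_m^2N/2$ for every $m\ge2$.
\end{proof}

We are ready to construct roots on $[0,n)$, where $n=MN$ and $M$ is large. For $-G<k<M$, let $\B_{k,1}$ be the event that $V_k$ is not rich. For $2\le m\le M$, let $\B_{k,m}$ be the event that $Z_{k,m}>\omega_mN$. By Lemmas~\ref{lem:block} and~\ref{lem:marks} and Markov's inequality, $\Pr[\B_{k,m}]\le\omega_m$ for $1\le m\le M$.

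Attach to an index $k$ the values of $\gamma$ on $J_k$, the permutation $\sigma_k$, and an independent random variable used to select the filling of $V_k$. The event $\B_{k,m}$ is determined by the variables with indices within $2m+G\le3Gm$ of $k$. So it shares variables with at most $13Gmm'$ events $\B_{k',m'}$ for each $m'$. The sum $\sum_{m'}m'\sqrt{\omega_{m'}}$ is at most an absolute constant times $G^{-6}$. Hence, for large $G$,
$$
\prod_{m'\ge1}(1-\sqrt{\omega_{m'}})^{13Gmm'}\ge e^{-m/(2G^2)}\ge\sqrt{\omega_m}.
$$
The local lemma applies with the numbers $\sqrt{\omega_m}$. Since their sum over $m$ is at most $1/2$, with probability at least $2^{-M-G}$ none of the events occurs. We call such an outcome \emph{good}.

Take a good outcome, erase all positions marked because of lags $p\le n$, and restrict $y$ to $[0,n)$. Let $U$ be the set of empty positions. Each $J_k$ contains at most
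$$
G\cdot\frac s{G^{17}}+N\sum_{m\ge2}\omega_m\le\frac{2s}{G^{16}}
$$
of them. So every interval of length $N$ contains at most $h:=s/G^{15}$ elements of $U$. We fill $U$ with $h+r$ new symbols by Lemma~\ref{lem:greedy}, where $r:=s/G$ and $\zeta:=G^{-3}$, making the choices by any fixed rule. The resulting string $x$ is over a fixed alphabet whose size, by~\eqref{eq:rho}, is
$$
(G+1)q_1+h+r\le(1+\epsilon)\kappa s.
$$

Let us check that $x$ is a root. Let $W$ be a window for $p<n$. The new symbols create no matches of lag at most $N$, so for $p\le N$ condition~\eqref{eq:root} follows from Lemma~\ref{lem:internal}. Let $p>N$. Every cell now contains at most $A_p$ external matches, and $W$ is covered by cells of total length at most $1.02|W|$. So $W$ contains at most
$$
1.02(\nu_p+0.2)\frac{|W|}s\le\left(\frac23\varphi_p+0.23\right)\frac{|W|}s
$$
external matches. In Lemma~\ref{lem:greedy}, we have $Lh/N=400^3G^{-8}\le1$. Since $N<p\le\mu|W|$, the new symbols contribute at most
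$$
\frac32+\frac p{100N}+\frac{|W|}N+1\le\frac{4\mu|W|}{G^2s}\le0.01\frac{|W|}s
$$
matches. Adding the internal matches from Lemma~\ref{lem:internal}, we get at most $(2/3+0.25)|W|/s<|W|/s$. Thus, $x$ is a root.

It remains to count the strings obtained in this way. Fix one such string $x$, and condition on a value of $\gamma$ for which $V_0,\dots,V_{M-G}$ are rich. These sets lie in $[0,n)$ and contain at least $n-2GN$ positions in total. Their fillings are independent and uniform, so each choice of all of them has probability at most $s^{-n+2GN+Ms}$. The string $x$ determines these fillings except at the positions carrying new symbols. There are at most $Mh$ such positions, with at most $q_1+1\le s$ possibilities at each. Hence, the probability of a good outcome leading to $x$ is at most $s^{-n+2GN+2Ms}$. For large $M$, the number of roots of length $n=MG^2s$ is therefore at least
$$
2^{-M-G}s^{n-2GN-2Ms}\ge s^{(1-\epsilon)n}.
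$$
The number of roots is submultiplicative in the length. By Fekete's lemma, the bound $s^{(1-\epsilon)n}$ then holds for every $n$. We have proved
\begin{corollary}\label{cor:fixed}
For every $\mu\ge1$ and $\epsilon\in(0,1)$, there is an integer $s_0$ with the following property. If $s$ is a positive multiple of $s_0$ and $q\ge(1+\epsilon)\kappa s$, then there are at least $s^{(1-\epsilon)n}$ roots of every length $n$.
\end{corollary}

Finally, we make the result uniform in $\beta$ and $\lambda$. By Corollary~\ref{cor:long}, we may assume that $\mu\le\mu_0$. Since $\kappa$ is continuous, there is a finite set of values such that every $\mu\le\mu_0$ has some $\mu'\ge\mu$ in this set whose constant $\kappa'$ is at most $(1+\epsilon/3)\kappa$. Apply Corollary~\ref{cor:fixed} to these values with $\epsilon/3$ in place of $\epsilon$, and let $s_0$ be a common multiple of the resulting integers.

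Let $q\ge(1+\epsilon)\kappa\lfloor s\rfloor$, and let $s'$ be the largest multiple of $s_0$ with $(1+\epsilon/3)\kappa's'\le q$. If $q$ is large in terms of $\epsilon$, then
$$
s'\ge\frac q{(1+\epsilon/3)^2\kappa}-s_0\ge\frac q{(1+\epsilon)\kappa}+1>s
$$
and $(s')^{1-\epsilon/3}\ge q^{1-\epsilon}$. Every root for the parameters $(s',\mu')$ is a root for $(s,\mu)$, and Theorem~\ref{thm:many} follows.

\section{Conclusion}\label{sec:conclusion}
Over large alphabets, the set of roots for $(\beta,\lambda)$-duplication changes from finite to almost full rate at $q\sim\kappa(\lambda)\lfloor1/(1-\beta)\rfloor$. For fixed $\lambda$, the critical fraction of errors is $1-(\kappa(\lambda)+o(1))/q$. Since $\kappa(\lambda)>1$, for large $q$ it lies strictly below the value $(q-1)/q$ that governs the distance to the root in~\cite{alon,pv}.

Our construction is probabilistic and requires $q$ to be large, so Theorem~\ref{thm:many} gives no information about the alphabet of DNA. It would be interesting to find explicit strings that approach the threshold. We also do not know whether $Q(\beta,\lambda)+O(1)$ symbols always suffice for infinitely many roots, as they do for $\beta=0$.

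\end{document}
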